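\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A necessary and sufficient optimality condition for non-concave utility maximization with an independent random horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
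\maketitle

\begin{abstract}
We study expected utility maximization with a non-concave utility and a time horizon that is independent of the market. The market is a complete Brownian one with deterministic coefficients and a risk premium bounded away from zero. The horizon has an arbitrary law $F$ on $(0,T]$ that charges $T$. The utility is non-decreasing and not satiated at $T$, and its derivative is almost everywhere continuous and bounded by powers. For horizons with finitely many values, Dehm, Nguyen and Stadje found a first-order condition that is necessary for optimality and a different condition that is sufficient. We give a single condition that is both, for every such $F$. It consists of the first-order condition and a maximum condition, the latter imposed only at $T$ and at the times at which $F$ fails an integral test of Kolmogorov type. In particular, if $F$ has a density on $(0,T)$, no maximum condition is needed before $T$, although the problem is not concave. The test is sharp: the maximum condition before $T$ can be dropped for all time-dependent utilities in our class if and only if $F$-almost every time before $T$ passes the test.
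\end{abstract}

\section{Introduction}

In Merton's investment problem \cite{Merton} the utility is concave, and a portfolio is optimal exactly when its marginal utility at the horizon is proportional to the state price density. Option-type compensation and guarantees destroy concavity. If the horizon is fixed and the market is complete, the remedy is well known: one replaces the first-order condition by global maximization of a Lagrangian, which amounts to passing to the concave envelope of the utility.

This paper determines what takes the place of that characterization when the horizon is random and independent of the market.

We first recall the work on random horizons with concave utility, which goes back to Yaari \cite{Yaari}, Merton \cite{Merton} and Richard \cite{Richard}. Blanchet-Scalliet et al.\ \cite{BEJM} treat a continuously distributed horizon in a complete market. Their optimality condition, which we call the multiplier rule, says that marginal utility divided by the state price density integrates to a constant against the law of the horizon. Bouchard and Pham \cite{BP} develop the duality theory in incomplete markets, and Federico, Gassiat and Gozzi \cite{FGG} prove regularity of the value function.

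For non-concave utility with a fixed horizon we refer to Aumann and Perles \cite{AP}, Carpenter \cite{Carpenter}, Reichlin \cite{Reichlin} and Bichuch and Sturm \cite{BS}. In that setting Liu, Schied and Shen \cite{LSS} have recently identified the dynamic multiplier with the derivative of the value function, which is strictly concave before maturity. Campbell, Capponi and Parashar \cite{CCP} consider non-concave goal payoffs with an exponential deadline and bounded portfolio weights, and characterize the value function as a viscosity solution.

Our starting point, and to our knowledge the closest work, is the paper of Dehm, Nguyen and Stadje \cite{DNS} on non-concave utility and a horizon with finitely many values. Their Theorem 3.2 shows that an optimal portfolio with suitable integrability satisfies the multiplier rule on the event where it avoids zero and the kinks of the utility. Their Theorem 3.1 gives a sufficient condition, which requires wealth to maximize the Lagrangian globally at every date. The two conditions do not meet. In their option compensation example the first is not sufficient and the second is not necessary (see Section \ref{sec:option}).

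We prove three results, under the assumptions summarized in the abstract and stated in Section \ref{sec:market}. Let $F$ be the law of the horizon, truncated at $T$. We call a time $t<T$ \emph{regular} if
\begin{equation}\label{test}
\int_0^1\exp\Big(-c\,\frac{F([t,t+h])^2}{h}\Big)\frac{dh}{h}=\infty\qquad\text{for every }c>0.
\end{equation}
From now on the multiplier rule is understood to include global maximization at the final date $T$.

First, for every $F$ that charges $T$, the rule is necessary. It holds on the whole probability space, and no integrability is assumed of the optimizer. Second, the rule becomes necessary and sufficient once a maximum condition is added at the irregular times (Theorem \ref{thm:main}). If $F$ has a density on $(0,T)$, nothing has to be added: every portfolio that satisfies the rule is a global maximizer. Third, the rule alone is sufficient for all time-dependent utilities in our class if and only if $F$-almost every $t<T$ is regular (Theorem \ref{thm:sharp}). Absence of atoms is not enough. For self-similar Cantor laws the threshold is at dimension $1/2$.

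Several ideas come from elsewhere. The rule is a forward--backward stochastic differential equation. For such equations with Lipschitz coefficients, non-degenerate noise is known to give uniqueness without monotonicity \cite{MPY,Delarue}, and the connection with conservation laws is studied in \cite{CD}. Those results suggest the phenomenon, but they do not cover discontinuous marginal utilities or general time measures, and we do not use them. We stop two wealth processes when they meet, as in Hobson's coupling \cite{Hobson}. Condition \eqref{test} is modelled on Kolmogorov's test \cite{IM}, and our counterexample uses the Peano phenomenon of a repelling drift \cite{BB}.

As in \cite{DNS}, we characterize optimal portfolios and do not prove a general existence theorem. In place of the hypotheses on the optimizer made there, we assume a power bound on marginal utility, non-satiation and a non-vanishing risk premium.

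Section \ref{sec:market} describes the model. Section \ref{sec:main} states the results and proves the optimality conditions. Section \ref{sec:dp} establishes the required properties of the value function. Section \ref{sec:ex} contains examples and the proof of sharpness, and Section \ref{sec:concl} concludes. Two auxiliary lemmas are in the Appendix.

\section{Financial market and the investment problem}\label{sec:market}

\subsection{The market and the horizon}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\cF_t)$, and write $\E_t=\E[\,\cdot\,|\cF_t]$. There are a bond with interest rate $r$ and $d$ stocks with drift $\mu$ and volatility matrix $\sigma$. The coefficients $r,\mu,\sigma,\sigma^{-1}$ are deterministic, measurable and bounded. We put
\[
\theta_t=\sigma_t^{-1}(\mu_t-r_t\one),\qquad
\xi_t=\exp\Big(-\int_0^t\big(r_s+\tfrac12|\theta_s|^2\big)ds-\int_0^t\theta_s\,dW_s\Big),
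\]
and denote the martingale measure by $\Q$. The horizon $\tau>0$ is independent of $W$, and $F$ is the law of $\tau\wedge T$. We abbreviate $F((s,t])$ to $F(s,t]$, and similarly for other intervals and for points. Throughout,
\begin{equation}\label{standing}
\inf_t|\theta_t|>0,\qquad F\{T\}=\PP(\tau\ge T)>0.
\end{equation}
An integral $\int_s^t\cdots dF$ is taken over $(s,t]$.

\subsection{Utility functions}

A utility is a Borel function $U:[0,T]\times[0,\infty)\to\mathbb R$, normalized by $U(t,0)=0$.

\begin{assumption}\label{A1}
There are $K>0$ and $\gamma\in(0,1)$ such that, with $v(x)=K(x^\gamma+x^{1-\gamma})$,
\[
0\le U(t,b)-U(t,a)\le v(b)-v(a)\qquad\text{for all $t$ and }0\le a\le b.
\]
Moreover, $U(T,\cdot)$ is not constant on any half-line.
\end{assumption}

\begin{assumption}\label{A2}
Each $U(t,\cdot)$ is the integral of a function that is continuous Lebesgue-almost everywhere.
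\end{assumption}

Assumption \ref{A1} is always in force, while Assumption \ref{A2} is used only for sufficiency. Both hold for the power utility and the option compensation utility of \cite{DNS}. Flat parts, concave kinks and convex kinks are allowed.

Let $U_t[a,b]=(U(t,b)-U(t,a))/(b-a)$. For $x>0$ put
\[
\ul DU(t,x)=\liminf_{q\to x}U_t[x,q],\qquad \ol DU(t,x)=\limsup_{q\to x}U_t[x,q],\qquad \partial U=[\ul DU,\ol DU].
\]
Thus $\partial U$ reduces to the derivative where that exists, and it is the superdifferential for concave functions. Under an integral we write $U(X)$ for $U(u,X_u)$, and similarly for other functions.

\subsection{Admissible strategies}

A \emph{wealth process} on $[s,T]$ is a non-negative solution of $dX_t=r_tX_tdt+\pi_t^\top\sigma_t(\theta_tdt+dW_t)$, where $X_s$ is $\cF_s$-measurable, $\pi$ is progressively measurable and $\int_s^T|\pi_t|^2dt<\infty$ a.s.

Discounting replaces $U(t,x)$ by $U(t,xe^{\int_0^tr})$. This preserves our assumptions and all the conditions of Section \ref{sec:main}. \emph{We therefore take $r=0$ in all proofs.} Wealth processes are then exactly the non-negative continuous local $\Q$-martingales.

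Fix $p>1$ with $p\max(\gamma,1-\gamma)<1$. The letter $C$ denotes constants that may change from line to line. For $\alpha\in(0,1)$, apply H\"older's inequality to $X^\alpha=(\xi X)^\alpha\xi^{-\alpha}$ and use that $\xi X$ is a supermartingale. This gives
\begin{equation}\label{moment}
\E_s[v(X_\rho)^p]\le Cv(X_s)^p
\end{equation}
for all wealth processes and all stopping times $\rho\in[s,T]$.

\section{Optimality conditions with a general random time horizon}\label{sec:main}

Given $x>0$, the investor maximizes
\begin{equation}\label{problem}
J(P)=\E\big[U(\tau\wedge T,P_{\tau\wedge T})\big]=\E\int_0^TU(P)\,dF
\end{equation}
over wealth processes with $P_0=x$. Let $V(t,x)$ be the supremum of $\E\int_t^TU(X)\,dF$ over wealth processes with $X_t=x$ that depend only on the increments of $W$ after $t$. Then $V(T,\cdot)=0$, and $V(0,x)$ is the value of \eqref{problem}. We set
\[
w_t=V(t,\cdot)+F\{t\}U(t,\cdot)
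\]
and denote its concave envelope by $w_t^c$.

\begin{definition}
A wealth process $P$ with $P_0=x$ satisfies the \emph{multiplier rule} if $P>0$ on $[0,T)$ and there are a progressively measurable $\nu\ge0$ and a constant $y$ such that
\begin{itemize}
\item[(M1)] $\xi_t\nu_t\in\partial U(t,P_t)$ a.s., for $F$-a.e.\ $t<T$;
\item[(M2)] $P_T$ maximizes $q\mapsto U(T,q)-\xi_T\nu_Tq$ over $[0,\infty)$ a.s.;
\item[(M3)] $\int_0^T\nu\,dF=y$ a.s., and $\E\int_0^T\xi\nu P\,dF=xy$.
\end{itemize}
\end{definition}

The second identity in (M3) is the budget equation. It follows from the first if $\xi P$ is a martingale. With $(P,\nu)$ we associate $Y_t=\xi_t(y-\int_0^t\nu\,dF)$ and, for $q\ge0$,
\begin{align*}
G_t(q)&=U(t,q)-U(t,P_t)-\xi_t\nu_t(q-P_t),\\
L_t(q)&=V(t,P_t)+Y_t(q-P_t)-V(t,q).
\end{align*}
These are the gain in current utility and the loss in continuation value from holding $q$ instead of $P_t$, both net of shadow costs.

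\begin{definition}
The \emph{maximum condition} holds at $t<T$ if, almost surely,
\begin{itemize}
\item in the case $F\{t\}>0$: $F\{t\}G_t(q)\le L_t(q)$ for all $q\ge0$;
\item in the case $F\{t\}=0$: $L_t(q)\ge0$ for all $q\ge0$, and $G_t(q)\le0$ whenever $L_t(q)=0$.
\end{itemize}
\end{definition}

At an atom this says that $P_t$ maximizes $w_t(q)-Y_{t-}q$. For $t=T$ the same statement is (M2). Recall that regular times are defined by \eqref{test}. Atoms are irregular.

\begin{theorem}\label{thm:main}
Let \eqref{standing} and Assumption \ref{A1} hold, and let $P$ be a wealth process with $P_0=x>0$.
\begin{itemize}
\item[(i)] Suppose that Assumption \ref{A2} holds, that $P$ satisfies the multiplier rule, and that the maximum condition holds at $F$-almost every irregular $t<T$. Then $P$ is optimal.
\item[(ii)] If $P$ is optimal, it satisfies the multiplier rule, with a multiplier for which the maximum condition holds at $F$-almost every $t<T$.
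\end{itemize}
Under both assumptions, the condition in (i) is therefore necessary and sufficient.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Under \eqref{standing}, the following are equivalent.
\begin{itemize}
\item[(a)] $F$-almost every $t<T$ is regular.
\item[(b)] For every $x>0$ and every, possibly time-dependent, $U$ satisfying Assumptions \ref{A1} and \ref{A2}, each wealth process that satisfies the multiplier rule is optimal.
\end{itemize}
\end{theorem}

The implication (a)$\Rightarrow$(b) is contained in Theorem \ref{thm:main}. The converse is Proposition \ref{prop:counter}.

\begin{corollary}\label{cor}
Let \eqref{standing} and Assumptions \ref{A1} and \ref{A2} hold. If, on $(0,T)$, the law $F$ has a density or a $\frac12$-H\"older distribution function, then $P$ is optimal if and only if it satisfies the multiplier rule. If $F$ is the sum of an absolutely continuous measure and countably many atoms, then $P$ is optimal if and only if it satisfies the multiplier rule together with the maximum condition at each atom.
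\end{corollary}

\begin{proof}
A time $t$ is regular if $F[t,t+h]=O(\sqrt h)$ as $h\downarrow0$. For any $F$ we have $F[t,t+h]=O(h)$ at Lebesgue-almost every $t$.
\end{proof}

Suppose that $F=\sum_ip_i\delta_{T_i}$ has finite support and that $U$ does not depend on time. On the event where $P_T>0$ and $U$ is differentiable at each $P_{T_i}$, part (ii) gives $\sum_ip_i\xi_{T_i}^{-1}U'(P_{T_i})=y$. This is the conclusion of \cite[Theorem 3.2]{DNS}. The sufficient condition of \cite[Theorem 3.1]{DNS} asks for $G_{T_i}\le0$ at every date.

The proofs below use dynamic programming (Proposition \ref{prop:dp}) and the strict concavity of $V(t,\cdot)$ at regular times (Proposition \ref{prop:strict}). Those propositions and the Appendix do not depend on the results of this section.

\subsection{Sufficiency}

Let $P$ satisfy the hypotheses of Theorem \ref{thm:main}(i). For a wealth process $X$ on $[s,T]$, integration by parts shows that
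\begin{equation}\label{N}
N^X_t=Y_tX_t+\int_s^t\xi\nu X\,dF
\end{equation}
is a non-negative local martingale, hence a supermartingale. By the budget equation, $N^P$ is a martingale.

\begin{lemma}\label{lem:Y}
We have $\xi\nu P\le v(P)$, $F\otimes\PP$-a.e. For each $n>0$ there is $c_n>0$ such that, almost surely and for all $t<T$,
\[
Y_tP_t\le Cv(P_t),\qquad\text{and}\qquad Y_t\ge c_n\ \text{ if }P_t<n.
\]
\end{lemma}

\begin{proof}
The first claim follows from (M1) and $qv'(q)\le v(q)$ for $t<T$, and from (M2) with $q=0$ for $t=T$. Since $Y_T=0$, we get $Y_tP_t=\E_t\int_t^T\xi\nu P\,dF\le Cv(P_t)$.

Choose $n'$ with $U(T,n')>U(T,2n)$. On $\{P_T<2n\}$, condition (M2) gives
\[
Y_{T-}\ge\eta:=F\{T\}\big(U(T,n')-U(T,2n)\big)/n'>0.
\]
Choose $m$ with $\Q(\xi_T/\xi_t\le m)\ge\frac12$ for all $t$. As $Y_{T-}\le Y_t\xi_T/\xi_t$, on $\{Y_t<\eta/m\}$ we have $\Q(P_T\ge2n|\cF_t)\ge\frac12$, and hence $P_t\ge\E^\Q_t[P_T]\ge n$. Both bounds extend to all $t<T$ simultaneously by right-continuity.
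\end{proof}

The main step is to show that $Y$ is a marginal value of wealth.

\begin{proposition}\label{prop:L}
For each $t<T$, almost surely $L_t(q)\ge0$ for all $q\ge0$.
\end{proposition}

\begin{proof}
We treat the two sides of $P_t$ in parallel. In Case $+$ let $I_t=[P_t,\infty)$, and in Case $-$ let $I_t=[0,P_t]$.

\emph{Step 1: an auxiliary utility.} Fix $\kappa\in(0,1)$. Let $\hat U(T,\cdot)=U(T,\cdot)$, and for $t<T$ let $\hat U(t,q)=\int_0^q\psi(t,z)\,dz$, where
\[
\psi(t,z)=\begin{cases}
\one_{\{z\le1/\kappa\}}\inf\{U_t[a,b]:(z-2\kappa)^+\le a<b\le z\}&\text{in Case }+,\\[1mm]
v'(z\vee\kappa^{-1})\vee\sup\{U_t[a,b]:z\le a<b\le z+2\kappa\}&\text{in Case }-.
\end{cases}
\]
For a.e.\ $z$ we have $0\le\psi\le U'$ in Case $+$ and $U'\le\psi\le v'$ in Case $-$. So $\hat U$ satisfies Assumption \ref{A1} with the same $v$. Let $\hat V$ be its value function. Define $\hat G,\hat L$ like $G,L$, with $\hat U,\hat V$ in place of $U,V$ but with the same $P,\nu,Y$. By Lemma \ref{lem:compare}(a),
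\begin{equation}\label{order}
\hat G_t\le G_t\quad\text{and}\quad\hat L_t\ge L_t\qquad\text{on }I_t.
\end{equation}

We claim that there is a constant $C_1$, depending on $\kappa$, such that $F\otimes\PP$-a.e.\ on $\{t<T\}$,
\begin{equation}\label{Ghat}
\hat G_t(q)\le C_1Y_t|q-P_t|\,\one_{\{|q-P_t|>\kappa,\ P_t<1/\kappa\}},\qquad q\in I_t.
\end{equation}
Suppose that $|q-P_t|\le\kappa$ or $P_t\ge1/\kappa$, and let $z$ lie strictly between $P_t$ and $q$. By construction, $\psi(t,z)\le\ul DU(t,P_t)$ in Case $+$ and $\psi(t,z)\ge\ol DU(t,P_t)$ in Case $-$. Hence $\hat G_t(q)\le0$ by (M1). Otherwise, $\hat G_t(q)\le v(q-P_t)$ in Case $+$, and $\hat G_t(q)\le v'(\kappa)(P_t-q)$ in Case $-$, where $P_t>\kappa$. Both bounds are at most $|q-P_t|v(\kappa)/\kappa$, and $Y_t\ge c_{1/\kappa}$. This proves \eqref{Ghat}.

For $t<T$, let $e(t)$ be the smallest $e\in[0,\infty]$ such that almost surely
\[
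-\hat L_t(q)\le e\,Y_t|q-P_t|\qquad\text{for all }q\in I_t.
\]
We shall show that $e\equiv0$.

\emph{Step 2: a rough estimate.} Fix $s<T$ and $z>0$, and put $\zeta=(P_s\pm z)^+\in I_s$. Let $X$ be $\eps$-optimal for $\hat U$ from $X_s=\zeta$. Apply Proposition \ref{prop:dp}(d) to $X$, Proposition \ref{prop:dp}(c) to $P$, and use that $N^X-N^P$ is a supermartingale. For every stopping time $\rho\in[s,T]$ this yields
\begin{equation}\label{key}
-\hat L_s(\zeta)\le\eps+\E_s\Big[-\hat L_\rho(X_\rho)+\int_s^\rho\hat G(X)\,dF\Big].
\end{equation}
Let $\rho_0$ be the first time at which $X=P$. By continuity, $X_u\in I_u$ for $u\le\rho_0$. The process $|X-P|$ stopped at $\rho_0$ is a wealth process, so \eqref{N} gives
\begin{equation}\label{dist}
\E_s\big[Y_\rho|X_\rho-P_\rho|\big]\le Y_s|\zeta-P_s|\qquad\text{if }\rho\le\rho_0.
\end{equation}

Let $\cZ$ consist of $T$ and of the times at which the maximum condition holds. It contains all atoms and $F$-almost every irregular time. For $t\in\cZ$, \eqref{order} shows that $F\{t\}\hat G_t-\hat L_t\le0$ on $I_t$. Take $\rho=\rho_0\wedge t$ in \eqref{key}, use \eqref{Ghat} and \eqref{dist}, let $\eps\downarrow0$, and let $z$ range over the rationals. We obtain
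\begin{align}
e(s)&\le e(t)+C_1F(s,t]&&\text{for }s<t<T,\label{e1}\\
e(s)&\le C_1F(s,t)&&\text{for }s<t,\ t\in\cZ.\label{e2}
\end{align}
In particular $e$ is bounded.

\emph{Step 3: each regular time $t_0$ lies in a relatively open interval $O\subset[0,T)$ on which $e$ is non-decreasing.} By Proposition \ref{prop:strict}, $\hat V(t_0,\cdot)$ is strictly concave. Since $F\{t_0\}=0$, Proposition \ref{prop:dp}(b) and compactness give $\eta>0$ and an interval $O$ such that
\begin{equation}\label{mid}
2\hat V(u,a\pm\kappa/2)-\hat V(u,a)-\hat V(u,a\pm\kappa)\ge\eta\kappa
\end{equation}
for all $u\in O$ and all $a\in[0,1/\kappa]$ with $a\pm\kappa\ge0$. Let $C_2=Cv(\kappa)/\kappa$, where $C$ is such that $\hat V\le Cv$ and $YP\le Cv(P)$. Shrink $O$ so that $C_1F(O)\le\eta/C_2$, and fix $s<t$ in $O$.

By \eqref{e1} and right-continuity, almost surely
\[
-\hat L_u(q)\le\big(e(t)+\eta/C_2\big)Y_u|q-P_u|\qquad\text{for all }u\in[s,t],\ q\in I_u.
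\]
We claim that for such $u$ and $q$,
\begin{equation}\label{better}
-\hat L_u(q)\le e(t)Y_u|q-P_u|\qquad\text{if }|q-P_u|\ge\kappa\text{ and }P_u\le1/\kappa.
\end{equation}
Indeed, $\hat L_u$ is convex and vanishes at $P_u$, so by \eqref{mid},
\[
\frac{-\hat L_u(q)}{|q-P_u|}\le\frac{-\hat L_u(P_u\pm\kappa)}{\kappa}\le\frac{-\hat L_u(P_u\pm\kappa/2)}{\kappa/2}-\eta\le\Big(e(t)+\frac{\eta}{C_2}\Big)Y_u-\eta.
\]
This proves \eqref{better} if $Y_u\le C_2$. If $Y_u>C_2$, then $P_u<\kappa$ by Lemma \ref{lem:Y}, so we are in Case $+$. Subadditivity of $\hat V(u,\cdot)$ then gives $-\hat L_u(q)\le Cv(q-P_u)-Y_u(q-P_u)\le0$.

Now use \eqref{key} with
\[
\rho=\rho_0\wedge t\wedge\inf\{u\ge s:|X_u-P_u|\ge\kappa,\ P_u\le1/\kappa\}.
\]
By continuity of paths, the indicator in \eqref{Ghat} vanishes along $X$ on $(s,\rho]$. So the integral in \eqref{key} is non-positive. Whichever of the three times equals $\rho$, we have $-\hat L_\rho(X_\rho)\le e(t)Y_\rho|X_\rho-P_\rho|$. By \eqref{dist}, $e(s)\le e(t)$.

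\emph{Step 4: $e\equiv0$.} Let $\mathcal O$ be the union of the intervals from Step 3. Let $s<t<T$, and let $\Gamma\subset\mathcal O$ be compact. In a sufficiently fine partition of $[s,t]$, each cell either misses $\Gamma$ or lies in one of these intervals. Hence \eqref{e1} and Step 3 give $e(s)\le e(t)+C_1F((s,t]\setminus\Gamma)$. By inner regularity,
\begin{equation}\label{e3}
e(s)\le e(t)+C_1F\big((s,t]\setminus\mathcal O\big).
\end{equation}
Fix $s<T$ and let $t^*=\inf(\cZ\cap(s,T])$. If $t^*=s$, then $e(s)=0$ by \eqref{e2}. Otherwise $(s,t^*)\setminus\mathcal O$ consists of irregular times outside $\cZ$, so it is $F$-null. By \eqref{e3} and \eqref{e2}, $e(s)\le C_1F(t,t')$ whenever $s<t<t^*\le t'$ and $t'\in\cZ$. The right-hand side has infimum zero, because either $t^*\in\cZ$ or $F\{t^*\}=0$.

Thus $\hat L_t\ge0$ on $I_t$. By Assumption \ref{A2}, $\psi(t,\cdot)\to U'(t,\cdot)$ a.e.\ as $\kappa\downarrow0$. So $\hat U\to U$ by dominated convergence, and $\hat V\to V$ by Lemma \ref{lem:compare}(b). Hence $L_t\ge0$ on $I_t$ in both cases.
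\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The function $\phi(t)=\E[V(t,P_t)+\int_0^tU(P)\,dF]$ is non-increasing, with $\phi(0)=V(0,x)$ and $\phi(T)=J(P)$. By Proposition \ref{prop:dp}(b) and \eqref{moment},
\[
\phi(t-)-\phi(t)=\E[w_t^c(P_t)-w_t(P_t)]=0.
\]
Here we used that $w_t$ is concave if $F\{t\}=0$, and that at an atom $w_t$ has an affine majorant touching it at $P_t$.

For $\delta>0$ and $u<T$ let $H_u^\delta=\sup_{q\ge0}(G_u(q)-L_u(q)/\delta)\ge0$. The function $L_u$ is non-negative and grows linearly, since $Y_u>0$, while $G_u(q)\le v(q)+v(P_u)$. Therefore $H_u^\delta$ decreases to $\max\{G_u(q):L_u(q)=0\}$ as $\delta\downarrow0$. This limit is zero $F\otimes\PP$-a.e. At regular times $L_u$ is strictly convex and vanishes only at $P_u$, and at irregular times the maximum condition applies.

Fix $s<t\le T$. Let $X$ equal $P$ up to time $s$ and be $\eps$-optimal afterwards. For $u\in(s,t)$, Proposition \ref{prop:dp}(d) and \eqref{N} give
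\begin{equation}\label{regret}
\phi(s)-\phi(u)+\E[L_u(X_u)]\le\eps+\E\int_s^uG(X)\,dF.
\end{equation}
By \eqref{moment}, the variables $G_u(X_u)^+$ are bounded in $L^p$, uniformly in $s$, $\eps$ and $F$-a.e.\ $u$. So \eqref{regret} first shows that $\E[L_u(X_u)]\le\eps+CF(s,t)$. For $m>0$,
\[
G_u\le H_u^\delta\wedge m+L_u/\delta+G_u\one_{\{G_u>m\}}.
\]
Insert this in \eqref{regret}, and let $\eps\downarrow0$ and then $u\uparrow t$:
\[
\phi(s)-\phi(t)\le\int_{(s,t)}\Big(\E[H_u^\delta\wedge m]+Cm^{1-p}+\frac{CF(s,t)}{\delta}\Big)F(du).
\]
Sum over a partition $(t_i)$ of $[0,T]$. We can make $\max_iF(t_i,t_{i+1})$ arbitrarily small, so
\[
V(0,x)-J(P)\le\int_{(0,T)}\E[H_u^\delta\wedge m]\,F(du)+Cm^{1-p}.
\]
Letting $\delta\downarrow0$ and then $m\to\infty$ completes the proof.
\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Since $P$ is optimal, the supermartingale $M_t=V(t,P_t)+\int_0^tU(P)\,dF$ is a martingale. Let $h$ be a $\Q$-martingale on $[s,t]$ with $h_t\ge-P_t$. As $P$ is a $\Q$-supermartingale, $P+h$ is a wealth process on $[s,t]$. Hence
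\begin{equation}\label{pert}
V(s,P_s+h_s)-V(s,P_s)\ge\E_s\Big[V(t,P_t+h_t)-V(t,P_t)+\int_s^t\big(U(P+h)-U(P)\big)dF\Big].
\end{equation}
Take $s=0$, $t<T$ and $h\equiv\eps$, divide by $\eps$ and use Fatou's lemma. Since $V(t,\cdot)$ has infinite slope at zero, $P_t>0$ a.s. Zero is absorbing, so $P>0$ on $[0,T)$.

\emph{Step 1: construction of the multiplier.} For $t<T$ define the finite quantities
\[
[\ul\lambda_t,\ol\lambda_t]=\xi_t^{-1}\partial V(t,P_t),\qquad
\ul A_t=\int_0^t\xi^{-1}\ul DU(P)\,dF,\qquad\ol A_t=\int_0^t\xi^{-1}\ol DU(P)\,dF.
\]
Let $s<t<T$ and $E\in\cF_t$. Use \eqref{pert} with $h_t=\pm\eps P_t\one_E$ and $\eps\le\frac12$. Then $|h|\le\eps P$, so after division by $\eps$ all differences are dominated by $Cv(P)$. We also have $\xi_uh_u=\E_u[\xi_th_t]$. Fatou's lemma therefore gives, for the two signs,
\begin{align*}
\E\big[\xi_tP_t\one_E(\ul\lambda_s+\ul A_s-\ul\lambda_t-\ul A_t)\big]&\ge0,\\
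\E\big[\xi_tP_t\one_E(\ol\lambda_s+\ol A_s-\ol\lambda_t-\ol A_t)\big]&\le0.
\end{align*}
Since $E$ is arbitrary, almost surely $\ul\lambda+\ul A$ is non-increasing and $\ol\lambda+\ol A$ is non-decreasing on the set $D$ of rationals in $[0,T)$. For $t\in D$ put
\[
\Lambda_t=\inf_{s\in D,\,s\le t}(\ol\lambda_s+\ul A_s)-\ul A_t.
\]
The first monotonicity property gives $\ul\lambda_t\le\Lambda_t\le\ol\lambda_t$. The second shows that the running infimum decreases by at most the increment of $\ol A-\ul A$. Hence
\[
\ul A_t-\ul A_s\le\Lambda_s-\Lambda_t\le\ol A_t-\ol A_s\qquad\text{for }s<t.
\]
Extend $\Lambda$ to $[0,T)$ by right-continuity. Then $\Lambda\ge0$ and $\Lambda_t=y-\int_0^t\nu\,dF$, where $y=\Lambda_0$ and $\nu$ is a progressively measurable density satisfying (M1). Put $\nu_T=\Lambda_{T-}/F\{T\}$, so that $\int_0^T\nu\,dF=y$. We have $L_t\ge0$ for $t\in D$, and by right-continuity for all $t<T$.

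\emph{Step 2: atoms and the budget equation.} Let $t\le T$ be an atom. Letting $s\uparrow t$ in $L_s\ge0$ gives $w_t^c(q)\le w_t^c(P_t)+Y_{t-}(q-P_t)$. The martingale $M$ is continuous because the filtration is Brownian, and $M_{t-}=M_t$ means that $w_t^c(P_t)=w_t(P_t)$. So $P_t$ maximizes $w_t(q)-Y_{t-}q$. This is the maximum condition if $t<T$, and (M2) if $t=T$.

From $L_t(0)\ge0$ we get $Y_tP_t\le V(t,P_t)$, and (M1) and (M2) give $\xi\nu P\le v(P)$. Thus the local martingale $N^P$ of \eqref{N} is bounded by $Cv(P_t)+\int_0^Tv(P)\,dF$. By \eqref{moment} it is a martingale, which proves the budget equation.

\emph{Step 3: the remaining times.} We use Lebesgue's differentiation theorem for Bochner integrals, after the quantile change of variables. For $F$-almost every non-atom $t<T$, we have $F(s,t]>0$ for all $s<t$, and the $F$-averages over $u\in(s,t]$ of
\[
\E|\xi_u\nu_uP_u-\xi_t\nu_tP_t|\qquad\text{and}\qquad|U(u,a)-U(t,a)|,\quad a\text{ rational},
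\]
tend to zero as $s\uparrow t$. By equicontinuity, the same is true of $\sup_{a\le n}|U(u,a)-U(t,a)|$ for every $n$.

Fix such a $t$, a rational $q\ge0$ and an integer $m\ge1$. Let
\[
E=\{L_t(q)=0,\ G_t(q)>0,\ q\le mP_t\},\qquad h_u=\E^\Q_u[(q-P_t)\one_E].
\]
Then $|h|\le mP$, so the local martingale $N^h$ is dominated by $mN^P$ and is a martingale. Subtracting it in \eqref{pert} gives
\[
\E\int_s^tG(P+h)\,dF\le\E[L_t(P_t+h_t)]-\E[L_s(P_s+h_s)]\le0.
\]
Write $G_u(P_u+h_u)=U(u,P_u+h_u)-U(u,P_u)-(\xi_u\nu_uP_u)(h_u/P_u)$. The processes $P$ and $h$ are continuous, $h/P$ is bounded, and \eqref{moment} provides uniform integrability. Dividing by $F(s,t]$ and letting $s\uparrow t$, we find $\E[G_t(q)\one_E]\le0$. So $E$ is null.

The zero set of $L_t$ is an interval containing $P_t$, and $G_t$ is continuous with $G_t(P_t)=0$. It was therefore enough to consider rational $q$, and the maximum condition holds at $t$.
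\end{proof}

\section{Dynamic programming and concavity of the value function}\label{sec:dp}

In this section $r=0$, and only \eqref{standing} and Assumption \ref{A1} are used.

\begin{proposition}\label{prop:dp}
\begin{itemize}
\item[(a)] We have $0\le V\le Cv$, and $V$ is non-increasing in time. For $t<T$, the function $V(t,\cdot)$ is continuous, concave and strictly increasing, with infinite slope at zero.
\item[(b)] For $s<t\le T$,
\begin{align}
|V(s,x)-w_t^c(x)|&\le Cv(x)\big(F(s,t)+\sqrt{t-s}\big),\label{left}\\
|V(s,x)-V(t,x)|&\le Cv(x)\big(F(s,t]+\sqrt{t-s}\big).\label{right}
\end{align}
\item[(c)] For each wealth process $X$ on $[s,T]$, the process $M^X_t=V(t,X_t)+\int_s^tU(X)\,dF$ is a right-continuous supermartingale, conditionally on $\cF_s$.
\item[(d)] For each $\cF_s$-measurable $\zeta\ge0$ and $\eps>0$ there is a wealth process with $X_s=\zeta$ and $\E_s[M^X_\rho]\ge V(s,\zeta)-\eps$ for all stopping times $\rho\in[s,T]$. We call it $\eps$-optimal.
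\end{itemize}
\end{proposition}

\begin{proof}
The bound on $V$ follows from \eqref{moment}. Monotonicity in wealth and in time follows by holding the bond. Scaling a wealth process by $\lambda\ge1$ gives $V(t,\lambda x)\le V(t,x)+C(\lambda-1)v(x)$, so $V(t,\cdot)$ is continuous.

Split $(0,\infty)$ into countably many intervals $[x_j,x_{j+1})$ on each of which $V(s,\cdot)$ varies by at most $\eps/2$. On $\{x_j\le\zeta<x_{j+1}\}$, follow a strategy from $x_j$ whose value is within $\eps/2$ of $V(s,x_j)$, and keep $\zeta-x_j$ in the bond. This proves (d) for $\rho=T$.

Conditionally on the path of $W$ up to $t$, any wealth process is a wealth process on $[t,T]$ driven by the later increments; see \cite{CTT} for this standard conditioning argument. Hence $\E_t\int_t^TU(X)\,dF\le V(t,X_t)$. Apply this to a process that follows $X$ up to a later time and then switches to the strategy just constructed. This gives the supermartingale inequality in (c), and with it
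\[
V(s,x)=\sup_X\E\Big[\int_{(s,t)}U(X)\,dF+w_t(X_t)\Big].
\]

The integral has expectation at most $Cv(x)F(s,t)$. By H\"older's inequality and \eqref{moment},
\[
\big|\E[w_t(X_t)]-\E^\Q[w_t(X_t)]\big|\le\|1-\xi_t/\xi_s\|_{p/(p-1)}\|w_t(X_t)\|_p\le Cv(x)\sqrt{t-s}.
\]
Moreover, $\sup_X\E^\Q[w_t(X_t)]=w_t^c(x)$. One inequality is Jensen's. The other holds because every two-point law on $[0,\infty)$ with mean $x$ is the $\Q$-law of some $X_t$. This proves \eqref{left}.

Letting $t\downarrow s$ in \eqref{left} shows that $V(s,\cdot)$ is a limit of concave functions, hence concave. It follows that $V(t,\cdot)\le w_t^c\le V(t,\cdot)+F\{t\}v$, which gives \eqref{right}. So $M^X$ is right-continuous, and optional sampling completes (c) and (d).

Given $x$, use \eqref{moment} to choose $m$ with $\PP(X_T\le m)\ge\frac12$ for all $X$ starting from $x$. Choose $z$ with $U(T,z)>U(T,m)$. Adding $z$ in the bond gives
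\[
V(t,x+z)\ge V(t,x)+\tfrac12F\{T\}\big(U(T,z)-U(T,m)\big).
\]
So the concave function $V(t,\cdot)$ is strictly increasing. Finally, the event $E=\{\xi_T\le\eps\xi_t\}$ has positive probability. The claim $z\one_E$ costs at most $\eps z\PP(E)$ and yields at least $F\{T\}U(T,z)\PP(E)$. Since $\eps$ is arbitrary, the slope at zero is infinite.
\end{proof}

Concavity of $V$ reflects the possibility of gambling over very short periods. The next result shows that at a regular time an instantaneous gamble is always strictly unfavourable.

\begin{proposition}\label{prop:strict}
If $t<T$ is regular, then $V(t,\cdot)$ is strictly concave.
\end{proposition}

\begin{proof}
Suppose that $V(t,\cdot)$ is affine on $[a,b]$, where $0<a<b$. Its slope $y$ there is positive. Fix $a<a'<m<b'<b$. We work with the increments of $W$ after $t$, and write $\xi_u$ for $\xi_u/\xi_t$. For large $k$ let
\[
s_k=t+2^{-k}<T,\qquad F_k=F(t,s_k],\qquad d_k\in\partial V(s_k,m),
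\]
\[
E_k^-=\{y\xi_{s_k}<d_k\},\qquad E_k^+=\{y\xi_{s_k}>d_k+4v'(m)F_k\}.
\]
By Lemma \ref{lem:BC}, almost surely $E_k^-\cup E_k^+$ occurs for infinitely many $k$. By Blumenthal's zero-one law, one of the two sequences occurs infinitely often almost surely.

Let $X$ be $\eps$-optimal from $X_t\in\{a,b\}$. Let $h$ be a bounded $\Q$-martingale on $[t,s_k]$ with $h_{s_k}\ge-X_{s_k}$. Since $y\in\partial V(t,X_t)$, Proposition \ref{prop:dp} gives
\begin{equation}\label{near}
\E\Big[V(s_k,X_{s_k}+h_{s_k})-V(s_k,X_{s_k})-y\xi_{s_k}h_{s_k}+\int_t^{s_k}\big(U(X+h)-U(X)\big)dF\Big]\le\eps.
\end{equation}

\emph{Case 1: $E_k^-$ occurs infinitely often.} Take $X_t=a$, $A_k=E_k^-\cap\{X_{s_k}\le a'\}$ and $h_{s_k}=(m-a')\one_{A_k}$. The integral in \eqref{near} is non-negative, so concavity gives
\[
(m-a')\,\E[(d_k-y\xi_{s_k})\one_{A_k}]\le\eps.
\]
The variable $d_k-y\xi_{s_k}$ is positive on $E_k^-$ and does not depend on $\eps$. Hence $\PP(A_k)\to0$ and $\Q(A_k)\to0$ as $\eps\downarrow0$, for each fixed $k$. Some finite union of the $E_k^-$ has $\Q$-probability greater than $a/a'$. So $\Q(\sup X>a')>a/a'$ for small $\eps$. This contradicts the maximal inequality for non-negative supermartingales.

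\emph{Case 2: $E_k^+$ occurs infinitely often.} Take $X_t=b$, $\Omega_k=\{\frac12\le\xi\le2\text{ on }[t,s_k]\}$ and
\[
A_k=E_k^+\cap\Omega_k\cap\{X\ge b'\text{ on }[t,s_k]\},\qquad h_{s_k}=-(b'-m)\one_{A_k}.
\]
Then $h_u=0$ unless $X_u\ge b'$ and $\xi_u\ge\frac12$. Therefore
\[
\E[U(u,X_u)-U(u,X_u+h_u)]\le v'(m)\E|h_u|\le2v'(m)\E[\xi_{s_k}|h_{s_k}|]\le4v'(m)\E|h_{s_k}|.
\]
Now \eqref{near} gives $(b'-m)\E[(y\xi_{s_k}-d_k-4v'(m)F_k)\one_{A_k}]\le\eps$. Again $\PP(A_k)\to0$ as $\eps\downarrow0$.

Given $\eta>0$, choose $j$ with $F_j<\eta$ and $\PP(\Omega_j)>1-\eta$. Choose finitely many $k\ge j$ such that the union of the $E_k^+$ has probability greater than $1-\eta$. For small $\eps$, the process $X$ then hits $b'$ by time $s_j$ with probability at least $1-3\eta$. Let $\rho$ be the minimum of this hitting time and $s_j$. Since $V$ is non-increasing in time, Proposition \ref{prop:dp}(d) and \eqref{moment} yield
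\[
V(t,b)-\eps\le\E[M^X_\rho]\le V(t,b')+Cv(b)\big(\eta^{1-1/p}+\eta\big).
\]
Letting $\eps\downarrow0$ and $\eta\downarrow0$ gives $V(t,b)\le V(t,b')$, which contradicts $y>0$.
\end{proof}

\section{Examples and sharpness of the integral test}\label{sec:ex}

\subsection{Option compensation with two dates}\label{sec:option}

Let $r$ and $\theta$ be constant, let $F$ have two atoms $T_1<T$, and let
\[
U(q)=\frac{(K_0+\alpha(q-B)^+)^{1-\gamma}-K_0^{1-\gamma}}{1-\gamma},\qquad K_0,\alpha,B>0.
\]
This problem is solved in \cite[Section 5.2]{DNS}, where $V(T_1,\cdot)$ is shown to be smooth and strictly concave. The function $w=w_{T_1}$ is strictly concave on each side of $B$, and $w'(B-)<w'(B+)$. Let $I_1$ and $I_2$ be the inverses of $w'$ on $(0,B)$ and on $(B,\infty)$. For $y>0$ and any threshold $z\in(w'(B-),w'(B+))$, replicate
\[
P_{T_1}=I_2(y\xi_{T_1})\one_{\{y\xi_{T_1}<z\}}+I_1(y\xi_{T_1})\one_{\{y\xi_{T_1}\ge z\}}
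\]
and continue optimally after $T_1$.

Since $w'(P_{T_1})=y\xi_{T_1}$, each of these portfolios satisfies the multiplier rule for its own initial capital. The maximum condition holds only if $z$ is the slope of the common tangent of the two branches of $w$. By Theorem \ref{thm:main}, this threshold is the only optimal one, in agreement with \cite{DNS}. The optimal $P_{T_1}$ lies with positive probability in $(0,B)$, where $U$ is below its concave envelope. So it violates the sufficient condition of \cite[Theorem 3.1]{DNS}.

\subsection{Horizons that charge irregular times}

\begin{proposition}\label{prop:counter}
Let \eqref{standing} hold, and suppose that the irregular times in $(0,T)$ have positive $F$-measure. Then there are a time-dependent utility satisfying Assumptions \ref{A1} and \ref{A2} and a wealth process that satisfies the multiplier rule but is not optimal.
\end{proposition}

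\begin{proof}
We construct a portfolio that satisfies the rule and avoids an interval of wealth levels, at a set of times of positive $F$-measure. The rule does not see the slope $m$ of the utility on that interval. For large $m$, the bond does better.

\emph{Case 1: $F$ has an atom $t_0<T$.} For $y>0$ let $E=\{y\xi_{t_0}\ge1\}$ and $\ell=y\one_E+\frac y2\one_{E^c}$. Put $P_t=\E^\Q_t[(\ell\xi_T)^{-2}]$. Then $P_{t_0}=c(\ell\xi_{t_0})^{-2}$ for a constant $c$ that does not depend on $y$. So $P_{t_0}\le c$ on $E$, and $P_{t_0}>4c$ on $E^c$. Let $U(T,q)=2\sqrt q/F\{T\}$, let $U(t,\cdot)=0$ for $t\notin\{t_0,T\}$, and let
\[
F\{t_0\}U'(t_0,q)=m\one_{\{c<q\le4c\}}+\sqrt{c/q}\,\one_{\{q>4c\}}.
\]
For every $m\ge0$ the rule holds with $F\{t_0\}\nu_{t_0}=y-\ell$, $F\{T\}\nu_T=\ell$, and $\nu=0$ elsewhere. Choose $y$ so small that $x=P_0>4c$. The expected utility of the constant wealth $x$, minus $J(P)$, equals $m\PP(E)$ plus a term that does not depend on $m$. It is positive for large $m$.

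\emph{Case 2: the restriction $F^0$ of $F$ to $(0,T)$ has no atoms.} By \eqref{series}, there are $c>0$ and a Borel set $\Gamma\subset(0,T)$ with $F(\Gamma)>0$ such that
\begin{equation}\label{conv}
\sum_k\exp\big(-c\,2^kF(t,t+2^{-k}]^2\big)<\infty\qquad\text{for }t\in\Gamma.
\end{equation}
Let $Z_t=\log\xi_t-\frac12\int_0^t|\theta_s|^2ds$, which is a Gaussian $\Q$-martingale, and let $\beta=2\sqrt c\,\sup_t|\theta_t|$. With $\sgn0=1$, consider path by path the equation
\begin{equation}\label{repel}
R_u=z+Z_u-Z_t+\beta\int_t^u\sgn(R)\,dF^0,\qquad t\le u\le T.
\end{equation}
Start the Picard iteration from $z+Z_u-Z_t+\beta F^0(t,u]$. Since $\sgn$ is non-decreasing and right-continuous, the iterates decrease to a solution $R^{t,z}$ that dominates every other solution. It is adapted and jointly measurable. By induction over the iterates,
\begin{equation}\label{expand}
R^{t,z'}_u-R^{t,z}_u\ge z'-z\qquad\text{for }z'\ge z.
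\end{equation}
Restrictions and concatenations of solutions are solutions, so maximality gives the flow property $R^{t,z}_u=R_u^{s,R^{t,z}_s}$ for $t\le s\le u$. Put
\[
g(t,z)=\E^\Q\big[\exp(-2R^{t,z}_T)\big].
\]
Then $g(t,\cdot)$ is strictly decreasing, and $C_0^{-1}e^{-2z}\le g(t,z)\le C_0e^{-2z}$ for some constant $C_0$.

We claim that $g(t,0-)>g(t,0)$ for $t\in\Gamma$. With $F_k=F(t,t+2^{-k}]$, the exponential martingale inequality gives
\[
\Q\Big(\max_{h\le2^{1-k}}|Z_{t+h}-Z_t|\ge\beta F_k\Big)\le2\exp(-c\,2^kF_k^2).
\]
By \eqref{conv} and the Borel--Cantelli lemma, almost surely there is $\delta\in(0,T-t)$ such that $|Z_u-Z_t|<\beta F(t,u]$ for all $u\in(t,t+\delta]$. On this interval,
\[
R^{t,0}_u=Z_u-Z_t+\beta F(t,u],\qquad R^{t,z}_u=z+Z_u-Z_t-\beta F(t,u]\quad\text{for all }z<0.
\]
By the flow property and \eqref{expand}, $R^{t,0}_T-R^{t,z}_T\ge2\beta F(t,t+\delta]>0$ for all $z<0$. This proves the claim.

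Fix $z_0$ with $x:=g(0,z_0)>C_0$. Let $R=R^{0,z_0}$ and $P_t=\E^\Q_t[e^{-2R_T}]$. Then $P_t=g(t,R_t)$ a.s.\ for each $t$. Define
\[
\Lambda_t=\exp\Big(z_0-2\beta\int_0^t\one_{\{R<0\}}dF^0\Big),\qquad
f(t)=\exp\Big(\frac12\int_0^t|\theta_s|^2ds-\beta F^0(0,t]\Big).
\]
By \eqref{repel}, $\xi_t\Lambda_t=f(t)e^{R_t}$. Let $\nu_t=2\beta\Lambda_t\one_{\{R_t<0\}}$ for $t<T$, and $\nu_T=\Lambda_T/F\{T\}$. Then $\int_0^T\nu\,dF=e^{z_0}$ and $\xi P$ is a martingale, so (M3) holds.

The generalized inverse $\chi(t,q)=\inf\{z:g(t,z)\le q\}$ is continuous in $q>0$. It satisfies $\chi(t,g(t,z))=z$ and $e^{\chi(t,q)}\le\sqrt{C_0/q}$. Let $U(T,q)=2f(T)\sqrt q/F\{T\}$, and for $t<T$ let
\begin{equation}\label{Um}
U'(t,q)=\begin{cases}
0,&q\le g(t,0),\\
m,&g(t,0)<q\le g(t,0-),\\
2\beta f(t)e^{\chi(t,q)},&q>g(t,0-).
\end{cases}
\end{equation}
Assumptions \ref{A1} and \ref{A2} hold with $\gamma=\frac12$. Condition (M2) holds because $U(T,\cdot)$ is concave and $U'(T,P_T)=\xi_T\nu_T$. If $R_t\ge0$, then $P_t\le g(t,0)$ and $\xi_t\nu_t=0\in\partial U(t,P_t)$. If $R_t<0$, then $P_t>g(t,0-)$ and $U'(t,P_t)=\xi_t\nu_t$. So $P$ satisfies the rule for every $m\ge0$.

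Since $x>g(t,0-)$ for all $t$, the expected utility of the constant wealth $x$, minus $J(P)$, equals
\[
m\int_{(0,T)}\big(g(t,0-)-g(t,0)\big)\,\PP(R_t\ge0)\,F(dt)
\]
plus a term that does not depend on $m$. As $R_t\ge z_0+Z_t-\beta$, we have $\PP(R_t\ge0)>0$ for $t>0$. The integral is therefore positive, and $P$ is not optimal for large $m$.
\end{proof}

The construction in Case 2 also produces solvable problems. Let $F$ have a density on $(0,T)$, and take any $\beta>0$, any $z_0$ and $m=0$. The utility \eqref{Um} is flat up to a strike and has a convex kink there. By Corollary \ref{cor}, $P$ is optimal. At every time in $(0,T)$ it lies with positive probability in the flat region, where the utility is strictly below its concave envelope.

\subsection{Cantor horizons}

For $\lambda\in(0,\frac12)$, consider the Cantor set in $[0,T]$ obtained by keeping, at each step, the two outer subintervals of relative length $\lambda$. Let $F$ be the average of $\delta_T$ and the uniform measure on this set. Then statement (b) of Theorem \ref{thm:sharp} holds if and only if $\lambda\ge\frac14$, that is, if and only if the set has dimension at least $\frac12$.

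Indeed, for $\lambda\ge\frac14$ the distribution function is $\frac12$-H\"older on $(0,T)$. For $\lambda<\frac14$, choose $\eps>0$ with $4^{-(1+\eps)}>\lambda$. By the Borel--Cantelli lemma, for $F$-a.e.\ $t<T$ and all large $n$, the point $t$ lies in a left subinterval at one of the steps $n+1,\dots,\lceil(1+\eps)n\rceil$. The corresponding right subinterval is contained in $[t,t+T\lambda^n]$, so $F[t,t+T\lambda^n]\ge2^{-(1+\eps)n-2}$. Hence $F[t,t+h]^2/h$ exceeds a negative power of $h$ for small $h$, and $t$ is irregular.

\section{Conclusion}\label{sec:concl}

Under \eqref{standing} and Assumptions \ref{A1} and \ref{A2}, we have characterized the optimal portfolios for a non-concave utility and an independent horizon with arbitrary law. Non-concavity affects the optimality condition only at the final date and at the times that fail the test \eqref{test}. At all other times the first-order condition is enough. The test identifies exactly the laws for which no maximum condition is needed before the final date.

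The utilities in Proposition \ref{prop:counter} depend on time, and we do not know whether the test remains necessary if only time-independent utilities are allowed. We have not treated horizons with $F\{T\}=0$, horizons correlated with the market, or random market coefficients.

\section{Appendix}

As before, $r=0$.

\begin{lemma}\label{lem:compare}
Let $U,U_1,U_2,\dots$ satisfy Assumption \ref{A1} with the same $v$, and let $V,V_1,V_2,\dots$ be their value functions.
\begin{itemize}
\item[(a)] If $U_2-U_1$ is non-decreasing in wealth, then so is $V_2-V_1$.
\item[(b)] If $U_n\to U$ pointwise, then $V_n\to V$ pointwise.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix $t$ and $a<b$. Let $X^1$ be $\eps$-optimal for $U_1$ from $b$, and let $X^2$ be $\eps$-optimal for $U_2$ from $a$. Let $\rho$ be the minimum of $T$ and their meeting time. Then $X^1\ge X^2$ up to $\rho$, and at $\rho$ either the two processes agree or both value functions vanish. By Proposition \ref{prop:dp},
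\begin{align*}
(V_2-V_1)(t,b)+\eps&\ge\E\Big[(V_2-V_1)(\rho,X^1_\rho)+\int_t^\rho(U_2-U_1)(X^1)\,dF\Big]\\
&\ge\E\Big[(V_2-V_1)(\rho,X^2_\rho)+\int_t^\rho(U_2-U_1)(X^2)\,dF\Big]\ge(V_2-V_1)(t,a)-\eps.
\end{align*}

(b) By \eqref{moment}, for every $m>0$,
\[
|V_n-V|(t,x)\le\int_0^T\sup_{q\le m}|U_n-U|(u,q)\,F(du)+Cv(x)^pv(m)^{1-p}.
\]
The integral tends to zero by equicontinuity and dominated convergence. Now let $m\to\infty$.
\end{proof}

Splitting the integral in \eqref{test} dyadically, and using that $F[t,t+h]$ is monotone in $h$, shows that $t$ is regular if and only if
\begin{equation}\label{series}
\sum_k\exp\big(-c\,2^kF[t,t+2^{-k}]^2\big)=\infty\qquad\text{for every }c>0.
\end{equation}

\begin{lemma}\label{lem:BC}
Let $t<T$ be regular, $s_k=t+2^{-k}$ and $F_k=F(t,s_k]$. Let $\Delta_k$ be deterministic intervals of length at most $CF_k$. Then almost surely $\xi_{s_k}/\xi_t\notin\Delta_k$ for infinitely many $k$.
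\end{lemma}

\begin{proof}
Since $\xi_{s_k}/\xi_t\to1$, we may assume that $\Delta_k\subset[\frac12,2]$. If $\xi_{s_k}/\xi_t\in\Delta_k$ for all large $k$, then for all large $k$ the variable $\log(\xi_{s_k}/\xi_{s_{k+1}})$ lies in a deterministic interval of length at most $CF_k$. These variables are independent and Gaussian, with variances at least $2^{-k-1}\inf_u|\theta_u|^2$. A standard normal variable misses any interval of length $2z$ with probability at least $c_0e^{-z^2}$, for an absolute constant $c_0>0$. So the $k$-th interval is missed with probability at least $c_0\exp(-C2^kF_k^2)$. By \eqref{series} and the second Borel--Cantelli lemma, infinitely many of the intervals are missed almost surely.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} \textsc{Aumann, R.J. and Perles, M.}: A variational problem arising in economics, \textit{Journal of Mathematical Analysis and Applications} \textbf{11} (1965), 488--503.

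\bibitem{BB} \textsc{Bafico, R. and Baldi, P.}: Small random perturbations of Peano phenomena, \textit{Stochastics} \textbf{6} (1982), 279--292.

\bibitem{BS} \textsc{Bichuch, M. and Sturm, S.}: Portfolio optimization under convex incentive schemes, \textit{Finance and Stochastics} \textbf{18} (2014), 873--915.

\bibitem{BEJM} \textsc{Blanchet-Scalliet, C., El Karoui, N., Jeanblanc, M. and Martellini, L.}: Optimal investment decisions when time-horizon is uncertain, \textit{Journal of Mathematical Economics} \textbf{44} (2008), 1100--1113.

\bibitem{BP} \textsc{Bouchard, B. and Pham, H.}: Wealth-path dependent utility maximization in incomplete markets, \textit{Finance and Stochastics} \textbf{8} (2004), 579--603.

\bibitem{CCP} \textsc{Campbell, S., Capponi, A. and Parashar, A.}: Portfolio choice with competing precautionary and accumulation goals, arXiv:2606.03158 (2026).

\bibitem{CD} \textsc{Carmona, R. and Delarue, F.}: Singular FBSDEs and scalar conservation laws driven by diffusion processes, \textit{Probability Theory and Related Fields} \textbf{157} (2013), 333--388.

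\bibitem{Carpenter} \textsc{Carpenter, J.N.}: Does option compensation increase managerial risk appetite?, \textit{The Journal of Finance} \textbf{55} (2000), 2311--2331.

\bibitem{CTT} \textsc{Claisse, J., Talay, D. and Tan, X.}: A pseudo-Markov property for controlled diffusion processes, \textit{SIAM Journal on Control and Optimization} \textbf{54} (2016), 1017--1029.

\bibitem{DNS} \textsc{Dehm, C., Nguyen, T. and Stadje, M.}: Non-concave expected utility optimization with uncertain time horizon, arXiv:2005.13831.

\bibitem{Delarue} \textsc{Delarue, F.}: On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, \textit{Stochastic Processes and their Applications} \textbf{99} (2002), 209--286.

\bibitem{FGG} \textsc{Federico, S., Gassiat, P. and Gozzi, F.}: Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation, \textit{Finance and Stochastics} \textbf{19} (2015), 415--448.

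\bibitem{Hobson} \textsc{Hobson, D.G.}: Volatility misspecification, option pricing and superreplication via coupling, \textit{Annals of Applied Probability} \textbf{8} (1998), 193--205.

\bibitem{IM} \textsc{It\^o, K. and McKean, H.P.}: \textit{Diffusion Processes and their Sample Paths}, Springer (1965).

\bibitem{LSS} \textsc{Liu, Y., Schied, A. and Shen, Z.}: Dynamic Lagrange multipliers in a non-concave utility framework, arXiv:2604.14924 (2026).

\bibitem{MPY} \textsc{Ma, J., Protter, P. and Yong, J.}: Solving forward-backward stochastic differential equations explicitly: a four step scheme, \textit{Probability Theory and Related Fields} \textbf{98} (1994), 339--359.

\bibitem{Merton} \textsc{Merton, R.C.}: Optimum consumption and portfolio rules in a continuous-time model, \textit{Journal of Economic Theory} \textbf{3} (1971), 373--413.

\bibitem{Reichlin} \textsc{Reichlin, C.}: Utility maximization with a given pricing measure when the utility is not necessarily concave, \textit{Mathematics and Financial Economics} \textbf{7} (2013), 531--556.

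\bibitem{Richard} \textsc{Richard, S.F.}: Optimal consumption, portfolio and life insurance rules for an uncertain lived individual in a continuous time model, \textit{Journal of Financial Economics} \textbf{2} (1975), 187--203.

\bibitem{Yaari} \textsc{Yaari, M.E.}: Uncertain lifetime, life insurance, and the theory of the consumer, \textit{The Review of Economic Studies} \textbf{32} (1965), 137--150.

\end{thebibliography}
\end{document}
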